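# Confidence bands for densities along one sample path

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel confidence band for a density $f$ on a compact set $C\subset\mathbb R^d$ is recomputed each time an observation arrives. If its asymptotic level is $1-\alpha$, does it miss $f$ at a proportion $\alpha$ of the sample sizes? For a confidence interval this proportion never settles. We prove that for the bands of Bickel and Rosenblatt (1973) it converges to $\alpha$ almost surely. More precisely: (i) the proportion converges to $\alpha$ in probability if and only if $C$ is infinite, and almost surely if and only if the metric entropy of $C$ at scale $r$ grows faster than $\log\log(1/r)$; (ii) when $C$ is a box, it obeys a central limit theorem and a law of the iterated logarithm, with an explicit variance depending on $\alpha$ alone; (iii) when $C$ is a box and the non-coverage probability is of order $(\log n)^{-\gamma}$, the number of failures is almost surely equivalent to its expectation if and only if $\gamma<1$, and almost surely finite if and only if $\gamma>2$.

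## 1 Introduction

Let $X_1,X_2,\ldots$ be independent observations from a density $f$ on $\mathbb R^d$, and let $B_n$ be a confidence band for $f$ computed from the first $n$ of them.

Bands with asymptotic level $1-\alpha\in(0,1)$ go back to Bickel and Rosenblatt (1973) and Rosenblatt (1976); see Giné and Nickl (2010) and Chernozhukov, Chetverikov and Kato (2014) for later developments. These results concern one sample size at a time. Mokkadem and Pelletier (2006) consider the whole sequence $\{B_n\}$. They call it *asymptotic almost sure* if, with probability one, only finitely many $B_n$ miss $f$. They say that it has *logarithmic asymptotic level* $\gamma$ with speed $w_n$ if the logarithm of the non-coverage probability is equivalent to $-\gamma w_n$. By moderate deviations, they construct bands that have both properties.

A band of level $1-\alpha$ is not asymptotic almost sure, and we ask how often it fails.

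**Definition 1.** A sequence $\{D_n\}$ of confidence regions for a parameter $\theta$ has *pathwise level* $1-\alpha$ if
$$\frac1n\,\#\{m\le n:\ \theta\notin D_m\}\to\alpha\quad\text{almost surely.}$$

One does not expect a pathwise level to exist, because the regions computed at times $n$ and $2n$ share half of their data. For the usual interval for a mean, the proportion above has a nondegenerate limit law, by Donsker's theorem. This is why almost sure limit theorems use logarithmic averages, for sums (Brosamler (1988), Schatte (1988)) as well as for maxima (Fahrner and Stadtmüller (1998)). Berkes and Csáki (2001) and Hörmann (2007) study which other weights are allowed. The law of the logarithm for kernel estimators (Stute (1982), Giné and Guillou (2002)) does not decide the question either, since it does not distinguish between values of $\alpha$.

We show that bands behave differently from intervals.

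- A kernel band with asymptotic level $1-\alpha$ has pathwise level $1-\alpha$ unless the set on which it is built is extremely thin. We give the exact condition on this set.
- On a box, the proportion of failures has Gaussian fluctuations. We find their variance and the exact almost sure rate.
- When the level tends to one, there are two transitions, at the logarithmic levels $1$ and $2$ with speed $\log\log n$.

The reason is that a band fails through one very high peak of the error. Such a peak is worn down by about $n/\log n$ new observations, and the next failure occurs somewhere else. This is an instance of noise sensitivity (Benjamini, Kalai and Schramm (1999); Chatterjee (2014) for Gaussian maxima), and we quantify it by the hypercontractive argument of Kahn, Kalai and Linial (1988).

Our main tool is a Bernstein inequality for the number of failures (Proposition 1). Its proof starts from a product of operators, as in Lezaud (1998), but it gains a factor equal to the entropy of $C$ over what the spectral gap would give. The closest work in this direction is that of Hammond, Mossel and Pete (2012), who bound exit times from events that decorrelate faster than the underlying chain. From exponential decorrelation their general theorem gives a stretched exponential bound, whereas our sharp condition needs an exponential one.

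Section 2 describes the bands. Section 3 states the assumptions and results, and Section 4 treats particular cases. The proofs are in Section 5, except for three lemmas proved in the Appendix.

## 2 Construction of the confidence bands

### 2.1 The bands and their failures

Let $K$ be a kernel, $\kappa=\int K^2$, and
$$f_n(x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big).$$
Given a compact set $C$ and nonrandom critical values $u_n>0$, the band $B_n$ consists of the intervals
$$I_n(x)=\Big[f_n(x)-u_n\sqrt{\frac{\kappa f_n(x)}{nh_n^d}}\ ;\ f_n(x)+u_n\sqrt{\frac{\kappa f_n(x)}{nh_n^d}}\Big],\qquad x\in C.$$
It fails on the event
$$A_n=\{M_n>u_n\},\qquad M_n=\sup_{x\in C}\frac{\sqrt{nh_n^d}\,|f_n(x)-f(x)|}{\sqrt{\kappa f_n(x)}}\in[0,\infty].$$
We set
$$p_n=\mathbb P(A_n),\qquad S_n=\sum_{m\le n}\mathbf 1_{A_m}.$$

### 2.2 Critical values on an arbitrary compact set

We take $h_n=n^{-a}$ and write $h(s)=e^{-as}$. Let $W$ be a Gaussian white noise on $(0,\infty)\times\mathbb R^d$. For $g\in L^2(\mathbb R^d)$ put $W_s(g)=e^{-s/2}W(\mathbf 1_{(0,e^s]}\otimes g)$, and define
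$$g_{s,x}(y)=\frac{K((x-y)/h(s))}{\sqrt{\kappa h(s)^d}},\qquad G(s,x)=W_s(g_{s,x}),\qquad \Gamma_n=\sup_{x\in C}|G(\log n,x)|.$$
We use a continuous version of the unit-variance field $G$. The law of $\Gamma_n$ does not involve $f$. Section 5.1 shows that $p_n\to\alpha$ when $u_n$ is the $(1-\alpha)$-quantile of $\Gamma_n$, so bands with asymptotic level $1-\alpha$ exist on every $C$.

## 3 Assumptions and Main Results

### 3.1 Assumptions

The following assumptions hold throughout.

- **(A1)** $K$ is nonnegative and Lipschitz, vanishes outside the ball $\{|z|\le R\}$, and satisfies $\int K=1$ and $\int zK(z)\,dz=0$.
- **(A2)** $C$ is a nonempty compact set, and $f$ is positive and twice continuously differentiable on an open set containing $C$.
- **(A3)** $h_n=n^{-a}$ with $1/(d+4)<a<1/d$.

Let $N(r)$ be the largest number of points of $C$ at mutual distances at least $r$, and let $N_n=N(h_n)$. A *box* is a product of $d$ compact intervals of positive length; for a box, $N(r)\asymp r^{-d}$ as $r\to0$. We write $\Phi$ for the standard normal distribution function and $\Psi=1-\Phi$.

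### 3.2 Bands with a fixed level

**Theorem 1.** *Assume that $p_n\to\alpha\in(0,1)$.*

*(i) $S_n/n\to\alpha$ in probability if and only if $C$ is infinite.*

*(ii) $\{B_n\}$ has pathwise level $1-\alpha$ if and only if*
$$\lim_{r\to0}\frac{\log N(r)}{\log\log(1/r)}=\infty.\tag{1}$$
*If (1) fails, then almost surely $S_n/n$ has no limit.*

**Theorem 2.** *Assume that $C$ is a box and that $p_n\to\alpha\in(0,1)$. Set*
$$\sigma_\alpha^2=\int_0^\infty\Big[(1-\alpha)^{2\Phi(\sqrt t/2)}-(1-\alpha)^2\Big]dt.$$
*Then $u_n^2\sim2d\log(1/h_n)$,*
$$\frac{u_n(S_n-\mathbb ES_n)}{n}\to\mathcal N(0,\sigma_\alpha^2)\quad\text{in distribution,}$$
*and, for either sign,*
$$\limsup_{n\to\infty}\ \pm\frac{u_n(S_n-\mathbb ES_n)}{n\sqrt{2\log\log n}}=\sigma_\alpha\quad\text{almost surely.}$$

**Comments on Theorems 1 and 2**

1. No regularity of the sequence $(u_n)$ is assumed. If $p_n=\alpha+o(1/u_n)$, as for the critical values of Section 2.2, then $\mathbb ES_n$ may be replaced by $\alpha n$ in Theorem 2.
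2. The constant $\sigma_\alpha$ does not depend on the density, the kernel, the box or the dimension. We have $\sigma_\alpha^2\sim4\alpha$ as $\alpha\to0$, and $\sigma_{0.05}^2\approx0.187$. For small $\alpha$, one sample path is thus worth about $u_n^2/4$ independent replications of the experiment. The convergence in Theorem 1 is therefore slow.

### 3.3 Bands whose level tends to one

**Theorem 3.** *Assume that $C$ is a box and that $p_n\asymp(\log n)^{-\gamma}$ with $\gamma>0$. Then, almost surely:*

*(i) if $\gamma<1$, then $S_n/\mathbb ES_n\to1$;*

*(ii) if $1\le\gamma\le2$, then $\limsup S_n/\mathbb ES_n=\infty$;*

*(iii) if $\gamma>2$, then $(S_n)$ is bounded.*

**Remark.** These bands have logarithmic asymptotic level $\gamma$ with speed $\log\log n$. In case (iii) they are asymptotic almost sure although $\sum p_n=\infty$, so they are outside the scope of Proposition 1 of Mokkadem and Pelletier (2006). The boundary $\gamma=2$ is an upper class statement of a familiar kind; compare Deheuvels (1982) for maximal spacings and Ortega and Wschebor (1984) for Brownian increments. The boundary $\gamma=1$ marks where the level ceases to describe the frequency of failures on a sample path.

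## 4 Particular cases

### 4.1 On Bickel and Rosenblatt's confidence bands

Let $d=1$, let $C$ be an interval, and let $1/5<a<1/2$. Bickel and Rosenblatt take
$$u_n=\sqrt{2\log(1/h_n)}+\frac{z_\alpha+c_0}{\sqrt{2\log(1/h_n)}},\qquad \exp(-2e^{-z_\alpha})=1-\alpha,$$
where $c_0$ depends on $K$ and on the length of $C$. Under the assumptions of their limit theorem, $p_n\to\alpha$. By Theorem 1, **their bands have pathwise level $1-\alpha$**.

Now replace $\alpha$ in this formula by $(\log n)^{-\gamma}$. Then $u_n^2=2\log(1/h_n)+2\gamma\log\log n+O(1)$, and $p_n\asymp(\log n)^{-\gamma}$ by Section 5.1. Hence **the bands are asymptotic almost sure if and only if $\gamma>2$**.

### 4.2 Thin sets

If $C$ is finite, $S_n/n$ does not converge to $\alpha$ even in probability. If $C=\{0\}\cup\{2^{-j}:j\ge1\}$, then $N(r)\asymp\log(1/r)$, so $S_n/n$ converges to $\alpha$ in probability and diverges almost surely. If $C=\{0\}\cup\{1/j:j\ge1\}$, or if $C$ is any set of positive lower box dimension, the convergence is almost sure.

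## 5 Proofs

Section 5.1 reduces the problem to the field $G$. Section 5.2 shows that failures are evenly spread, and Section 5.3 produces long runs of failures. The theorems follow in Sections 5.4–5.6. The letters $c$ and $L$ denote positive constants that may change from line to line, and $n$ is always taken large enough.

### 5.1 Reduction to the Gaussian field

Let $\Delta=s'-s\ge0$ and $z=|x-y|/h(s)$. The correlation of $G(s,x)$ and $G(s',y)$ is $\rho=e^{-\Delta/2}\langle g_{s,x},g_{s',y}\rangle$. By (A1), $\|g_{s,x}-g_{s',y}\|_2\le L(\Delta+z)$, and
$$0\le\rho\le e^{-\Delta/2}\mathbf 1_{\{z\le2R\}},\qquad c\min(1,\Delta+z^2)\le1-\rho\le L(\Delta+z^2).\tag{2}$$
Only the lower bound on $1-\rho$ needs a comment. Translating $g_{s,x}$ by $y-x$ a total of $\lceil2R/z\rceil$ times gives an orthogonal function, so $\|g_{s,x}-g_{s,y}\|_2\ge c\min(1,z)$. Hence $\sqrt{2(1-\rho)}\ge c\min(1,z)-L\sqrt\Delta$, which we combine with $1-\rho\ge1-e^{-\Delta/2}$.

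The normal hazard rate at $x$ lies between $x_+$ and $x_++1$. So, for $v\ge1$ and $y\ge0$,
$$\Psi(v+y/v)\le e^{-y}\Psi(v),\qquad\Psi(v-y/v)\le e^{2y}\Psi(v).\tag{3}$$

The next two lemmas are proved in the Appendix.

**Lemma 1.** *There are $\epsilon_0\in(0,1)$ and a joint construction of $(X_i)$ and $W$ such that $\mathbb P(|M_n-\Gamma_n|>n^{-\epsilon_0})=O(n^{-3})$.*

**Lemma 2.** *Let $1\le v\le v'$.*

*(a) If $Q\subset\mathbb R^d$ has diameter at most $h(s)$, then*
$$\mathbb P\Big(\sup_Q|G(s,\cdot)|>v\Big)\le Lv^d\Psi(v),\qquad\mathbb P\Big(\sup_{[s,s+1]\times Q}|G|>v\Big)\le Lv^{d+2}\Psi(v).$$

*(b) If $(Z,Z')$ is a standard Gaussian pair with correlation $\rho\ge0$, then*
$$\mathbb P(Z>v,Z'>v')\le2\Psi(v)e^{-v'^2(1-\rho)/16}.$$
*If $\rho v'^2\le1/2$, this probability is also at most $L\Psi(v)\Psi(v')$.*

*(c) $\mathbb P(\Gamma_n>v)\le LN_nv^d\Psi(v)$ and $\mathbb P(\Gamma_n\le v)\le\exp(-cN_n\Psi(v))$. If $C$ is a box, then $\mathbb P(\Gamma_n\le v)\le\exp(-cN_nv^d\Psi(v))$.*

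Corollary 2.1 of Chernozhukov, Chetverikov and Kato (2014) gives $\sup_u\mathbb P(|\Gamma_n-u|\le\epsilon)\le4\epsilon(\mathbb E\Gamma_n+1)$, and Lemma 2(c) gives $\mathbb E\Gamma_n=O(\sqrt{\log n})$. By Lemma 1, the events $A_n$ and $\{\Gamma_n>u_n\}$ therefore differ by a set of probability $O(n^{-\epsilon_0/2})$. By Kronecker's lemma, the two corresponding counts up to time $n$ differ by $o(n^{1-\epsilon_0/4})$, almost surely and in mean. This affects no hypothesis, and no conclusion other than Theorem 3(iii).

**From now on, except in the proof of Theorem 3(iii), $A_n$ denotes $\{\Gamma_n>u_n\}$**, and $p_n$ and $S_n$ are redefined accordingly.

A finite permutation of the $X_i$ changes only finitely many bands. By the Hewitt–Savage law, the upper and lower limits of $S_n/n$ and of $S_n/\mathbb ES_n$ in our theorems are thus almost surely constant.

Finally, let $C$ be a box, and put $\gamma=0$ in the setting of Theorem 2. Under the assumptions of Theorem 2 or 3, Lemma 2(c) shows first that $u_n\to\infty$, and then that
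$$N_nu_n^d\Psi(u_n)\asymp(\log n)^{-\gamma},\qquad u_n^2=w(\log n)+O(1),\tag{4}$$
where $w(s)=2ads+(d-1+2\gamma)\log s$. Conversely, for $\gamma>0$, this expansion of $u_n^2$ implies $p_n\asymp(\log n)^{-\gamma}$.

### 5.2 An exponential inequality for the number of failures

Let $\mathcal F_s$ be generated by the noise on $(0,e^s]\times\mathbb R^d$. Each $W_s$ is a white noise on $\mathbb R^d$, and
$$W_{s+\Delta}=e^{-\Delta/2}W_s+\sqrt{1-e^{-\Delta}}\,W',$$
where $W'$ is a white noise independent of $\mathcal F_s$. So $(W_s)$ is a stationary Markov process. Its transition operator over time $\Delta$ is $T_{e^{-\Delta/2}}$, where $T_r$ multiplies the Wiener chaos of order $j$ by $r^j$.

We use the hypercontractivity theorem of Nelson (1973) in two forms: $\|T_r\chi\|_2\le\|\chi\|_{1+r^2}$, and $\|\psi\|_4\le3^{D/2}\|\psi\|_2$ if $\psi$ has no component of order above $D$.

**Lemma 3.** *Let $J$ be a set of integers in $[n,2n]$ with $v=\min_{m\in J}u_m\ge1$, and let $V\in[0,1]$ be a function of $(\mathbf 1_{A_m})_{m\in J}$. Put $q=v^d\Psi(v)$ if $J=\{n\}$, and $q=v^{d+2}\Psi(v)$ otherwise. Then, for $\Delta\ge0$,*
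$$\operatorname{Var}\mathbb E[V\mid\mathcal F_{\log n-\Delta}]\le LN_n\,q^{1+\tanh(\Delta/2)}.$$

*Proof.* Let $s=\log n$, and tile $\mathbb R^d$ by cubes $Q_i$ of side $h_n$. The variable $V$ involves the noise above at most $LN_n$ of these cubes. Let $\mathbb E_i$ integrate out the noise on $(0,\infty)\times Q_i$.

Resampling this noise changes $G(\log m,x)$, $m\in J$, only at points $x$ within $Rh_n$ of $Q_i$. It can change $V$ only if $|G(\log m,x)|>v$ for such a pair $(m,x)$, before or after resampling. By Lemma 2(a), $\|V-\mathbb E_iV\|_1\le Lq$.

By the Markov property, $\chi=\mathbb E[V\mid\mathcal F_s]-\mathbb EV$ is a function of $W_s$. The functions $\chi_i=\chi-\mathbb E_i\chi=\mathbb E[V-\mathbb E_iV\mid\mathcal F_s]$ satisfy $|\chi_i|\le1$ and $\|\chi_i\|_1\le Lq$. Expand $\chi$ in Hermite polynomials, using an orthonormal basis of each $L^2(Q_i)$. Then $\chi_i$ collects the terms that involve $Q_i$, and every term involves some cube. With $r=e^{-\Delta/2}$, the variance to be bounded is
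$$\|T_r\chi\|_2^2\le\sum_i\|T_r\chi_i\|_2^2\le\sum_i\|\chi_i\|_{1+r^2}^2\le LN_nq^{2/(1+r^2)},$$
and $2/(1+r^2)=1+\tanh(\Delta/2)$. $\square$

**Proposition 1.** *There are constants $c$ and $L_0$, independent of $(u_m)$, with the following property. Let $\beta_n=L_0N_n^{-1/64}$, let $J$ be a set of integers in $(n,2n]$, and let $p\ge\max(\beta_n,\max_{m\in J}p_m)$. Then, for $0<x\le1$,*
$$\mathbb P\Big(\Big|\sum_{m\in J}(\mathbf 1_{A_m}-p_m)\Big|\ge|J|(\beta_n+xp)\Big)\le2\exp\Big(-cx^2p\,\frac{|J|}n\log N_n\Big).$$

*Proof.* View $\chi_m=\mathbf 1_{A_m}-p_m$ as a function of $W_{\log m}$. We first show that
$$\|T_{1/\sqrt3}\chi_m\|_2^2\le LN_m^{-1/16}.\tag{5}$$
If $u_m<1$ or $\Psi(u_m)>N_m^{-3/4}$, then $\|\chi_m\|_2^2\le1-p_m\le\exp(-cN_m^{1/4})$ by Lemma 2(c). Otherwise $u_m^d\Psi(u_m)\le L\Psi(u_m)^{17/18}\le LN_m^{-17/24}$, and we apply Lemma 3 with $\Delta=\log3$, for which the exponent of $q$ is $3/2$.

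The times $\log m$, $m\in J$, are at least $\delta=1/(2n)$ apart. Put $U=T_{e^{-\delta/4}}$. Each transition between consecutive times has the form $UTU$ with $T$ a contraction, and $U1=1$. The Markov property gives
$$\mathbb E\exp\Big(t\sum_{m\in J}\chi_m\Big)\le\prod_{m\in J}\|Ue^{t\chi_m}U\|.\tag{6}$$
Write $\chi=\chi_m$. The corresponding operator norm is the supremum of $\langle e^{t\chi}\psi,\psi\rangle$ over $\psi=U\phi$ with $\|\phi\|_2=1$.

Let $D=\lfloor\log N_n/(64\log9)\rfloor$. Split $\psi=\psi_0+\psi_1$ into the components of order at most $D$ and above $D$, and put $y=\|\psi_1\|_2$. Let $b=\delta(D+1)/2$, so that $c(\log N_n)/n\le b\le1$. We have $\|\psi_0\|_2^2+e^by^2\le1$, and hence
$$\|\psi\|_2^2\le1-by^2.$$

The function $\psi_0^2$ has no component of order above $2D$. By (5) and hypercontractivity, for a suitable $L_0$,
$$|\langle\chi,\psi_0^2\rangle|\le3^D\|T_{1/\sqrt3}\chi\|_2\,\|\psi_0\|_4^2\le L\,9^DN_n^{-1/32}\le\beta_n.$$
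Since $\chi^2=p_m(1-p_m)+(1-2p_m)\chi$, this also gives $\|\chi\psi_0\|_2^2\le2p$. Therefore
$$|\langle\chi\psi,\psi\rangle|\le\beta_n+2\sqrt{2p}\,y+y^2,\qquad\|\chi\psi\|_2^2\le4p+2y^2.$$
For $|t|\le b/6$ we have $e^{t\chi}\le1+t\chi+t^2\chi^2$ and $|t|+2t^2\le b/2$. It follows that
$$\langle e^{t\chi}\psi,\psi\rangle\le1+|t|\beta_n+4pt^2+2\sqrt{2p}\,|t|y-\frac b2y^2\le\exp\Big(|t|\beta_n+\frac{8pt^2}b\Big).$$
Insert this in (6) and apply Markov's inequality with $t=\pm xb/16$. The probability is at most $2\exp(-x^2pb|J|/32)$. $\square$

### 5.3 Long runs of failures

The proof of the next proposition is a second moment argument in the manner of Erdős (1942).

**Proposition 2.** *There is a constant $L_*$ with the following property. Let $v_k\ge1$ be nondecreasing, let $s_{k+1}-s_k\ge v_k^{-2}$, let $\eta_k\in(0,1]$, and assume that*
$$\sum_kN(h(s_k)/v_k)\Psi(v_k)=\infty.$$
*Let $E_k$ be the event that $\Gamma_m>v_k-L_*(\eta_kv_k+\sqrt{\eta_k})$ for all $m$ with $\log m\in[s_k,s_k+\eta_k]$. Then $\mathbb P(E_k)\ge\Psi(v_k)/2$, and with positive probability infinitely many $E_k$ occur.*

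*Proof.* Choose a set $C_k\subset C$ of $N(h(s_k)/v_k)$ points at mutual distances at least $h(s_k)/v_k$. For $x\in C_k$, write $G(s,x)=\rho(s)G(s_k,x)+H(s)$ with $H$ independent of $G(s_k,x)$. On $[s_k,s_k+\eta_k]$, (2) gives $\rho(s)\ge(1-L\eta_k)_+$ and $\mathbb E(H(s)-H(s'))^2\le L|s-s'|$. Since $H(s_k)=0$, Dudley's bound gives $\mathbb E\sup|H|\le L\sqrt{\eta_k}$ on this interval. For $L_*$ large enough, the event
$$E_{k,x}=\{G(s_k,x)>v_k,\ \sup|H|\le L_*\sqrt{\eta_k}\}$$
is therefore contained in $E_k$ and has probability at least $\Psi(v_k)/2$.

Fix $(k,x)$, and consider $(l,y)$ with $l\ge k$ and $y\in C_l$. Define $\Delta,z,\rho$ as in (2) for $(s_k,x)$ and $(s_l,y)$. If $\rho v_l^2\le1/2$, Lemma 2(b) gives $\mathbb P(E_{k,x}\cap E_{l,y})\le L\,\mathbb P(E_{k,x})\mathbb P(E_{l,y})$.

The remaining pairs satisfy $z\le2R$ and $e^{\Delta/2}\le2v_l^2$. For them, (2) and Lemma 2(b) give
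$$\mathbb P(E_{k,x}\cap E_{l,y})\le2\Psi(v_k)\exp\big(-cv_l^2\min(1,\Delta)-cv_l^2z^2\big).$$
The points $v_ly/h(s_k)$ are $e^{-a\Delta}$-separated and $ad<1$. So, for fixed $l$, the sum over these $y$ is at most
$$L\Psi(v_k)\,e^{\Delta}\exp(-cv_l^2\min(1,\Delta)).$$
Put $j=l-k$, and note that $j\le v_l^2\Delta$. If $\Delta\le1$, the last bound is at most $L\Psi(v_k)e^{-cj}$. If $\Delta>1$, we use $e^\Delta\le4v_l^4$ and $j\le v_l^2e^{\Delta/2}\le2v_l^4$ to bound it by $L\Psi(v_k)e^{-c\sqrt j}$. Altogether, the remaining pairs contribute at most $L\,\mathbb P(E_{k,x})$.

Thus $\nu_j=\sum_{k\le j}\sum_{x\in C_k}\mathbf 1_{E_{k,x}}$ satisfies $\mathbb E\nu_j\to\infty$ and $\mathbb E\nu_j^2\le L(\mathbb E\nu_j)^2+L\,\mathbb E\nu_j$. The Paley–Zygmund inequality gives $\mathbb P(\nu_j\to\infty)>0$. $\square$

### 5.4 Proof of Theorem 1

**Sufficiency.** Fix $\theta\in(1,2)$, and let $n_k=\lfloor\theta^k\rfloor$ and $J_k=(n_k,n_{k+1}]$. If $C$ is infinite, then $N_n\to\infty$. Apply Proposition 1 with $p=1$. For each $x\in(0,1)$ there is $\epsilon>0$ such that, for large $k$,
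$$\mathbb P\Big(\Big|\frac{S_{n_{k+1}}-S_{n_k}}{|J_k|}-\alpha\Big|>2x\Big)\le2N_{n_k}^{-\epsilon}.$$
The right side tends to zero, and it is summable under (1). So the block frequencies, and with them $S_{n_k}/n_k$, tend to $\alpha$ in mean, and almost surely under (1). For $n\in J_k$ we have $|S_n/n-S_{n_k}/n_k|\le\theta-1+o(1)$. We conclude by letting $\theta\downarrow1$.

**Necessity.** Suppose that (1) fails. The terms of a convergent nonincreasing series are $o(1/k)$. Hence there is $\epsilon\in(0,1)$ with $\sum_kN(h(k))^{-31\epsilon}=\infty$.

We have $N(h(k+1))\le LN(h(k))$ and $p_m\to\alpha>0$. By the first bound of Lemma 2(c), there is $L_\epsilon\ge1$ such that
$$u_m\le\bar u_k:=(1+\epsilon)\sqrt{2\log N(h(k))}+L_\epsilon\qquad\text{for }\log m\in[k,k+1].$$
Take $s_k=k$, $v_k=(1+\epsilon)\bar u_k$ and $\eta_k=\eta\in(0,1]$, where $L_*(\eta+\sqrt\eta)\le\epsilon/(1+\epsilon)$. Then
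$$N(h(k))\Psi(v_k)\ge c_\epsilon N(h(k))^{1-(1+\epsilon)^5}\ge c_\epsilon N(h(k))^{-31\epsilon},$$
so Proposition 2 applies. On $E_k$, every band with index in $[e^k,e^{k+\eta}]$ fails.

If $S_n/n\to\alpha$, the frequency of failures in these windows tends to $\alpha<1$. So $S_n/n$ does not converge almost surely to $\alpha$. Its upper and lower limits are constants. If they were equal, they would equal $\alpha$ by bounded convergence. Hence they differ.

If $C$ is finite, then $(v_k)$ is bounded and $\inf_k\mathbb P(E_k)>0$. This rules out convergence to $\alpha$ in probability. $\square$

### 5.5 Proof of Theorem 2

Let $\varphi(t)$ be the integrand in $\sigma_\alpha^2$. The next lemma is proved in the Appendix. The bivariate law behind it is that of Brown and Resnick (1977) and Hüsler and Reiss (1989); Kabluchko (2009) obtains limits of this type for space-time Gaussian fields.

**Lemma 4.** *Under the assumptions of Theorem 2, if $u_n^2\log(m/n)\to t\in(0,\infty)$, then $\operatorname{Cov}(\mathbf 1_{A_n},\mathbf 1_{A_m})\to\varphi(t)$.*

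**Variance of a block.** For $n\le m\le2n$, apply Lemma 3 at time $m$ with $J=\{m\}$ and $\Delta=\log(m/n)$. By (4), $q\le L/N_m$. The Cauchy–Schwarz inequality gives
$$|\operatorname{Cov}(\mathbf 1_{A_n},\mathbf 1_{A_m})|\le L\exp(-cu_n^2\log(m/n)).$$
Let $J$ be an interval of integers starting at $n$, with $|J|=o(n)$ and $|J|u_n^2/n\to\infty$. For $m\in J$, the quantity
$$\frac{u_n^2}n\sum_{m'\in J,\ m'>m}\operatorname{Cov}(\mathbf 1_{A_m},\mathbf 1_{A_{m'}})$$
is uniformly bounded. By Lemma 4 and dominated convergence, it tends to $\sigma_\alpha^2$ whenever $(\max J-m)u_n^2/n\to\infty$. Therefore
$$\operatorname{Var}\sum_{m\in J}\mathbf 1_{A_m}\sim2\sigma_\alpha^2\sum_{m\in J}\frac m{u_m^2}.\tag{7}$$

**Independent blocks.** Cut the integers into alternately long and short blocks. A block starting at $n$ has length $\lceil n(\log n)^{-3/4}\rceil$ if it is long, and $\lceil n(\log n)^{-7/8}\rceil$ if it is short.

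Let $n_k$ be the first element of the $k$th long block, and let $Y_k$ be the centered number of failures in that block. Let $F_k$ be the distribution function of $Y_k$. Let $\hat F_k$ be its conditional distribution function given the noise up to the end of the previous long block.

Apply Lemma 3 to $V=\mathbf 1_{\{Y_k\le y\}}$. Here $\Delta\ge c(\log n_k)^{-7/8}$, and $q\le L(\log n_k)/N_{n_k}$ by (4). Integrating over $|y|\le n_k$, we get
$$\mathbb E\int|\hat F_k(y)-F_k(y)|\,dy\le Ln_k\exp\big(-c(\log n_k)^{1/8}\big).\tag{8}$$

We now use the conditional quantile transform, in the spirit of Berkes and Philipp (1979). With auxiliary independent uniform variables $\tau_k$, put
$$U_k=(1-\tau_k)\hat F_k(Y_k-)+\tau_k\hat F_k(Y_k),\qquad\tilde Y_k=F_k^{-1}(U_k).$$
The $U_k$ are independent and uniform, and $Y_k=\hat F_k^{-1}(U_k)$. So the $\tilde Y_k$ are independent, $\tilde Y_k$ has the law of $Y_k$, and $\mathbb E|Y_k-\tilde Y_k|$ equals the left side of (8). Only $O(j)$ blocks have $\log n_k\in[j,j+1]$. Hence $\sum_k\mathbb E|Y_k-\tilde Y_k|(\log n_k)/n_k<\infty$, and Kronecker's lemma gives
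$$\sum_{j\le k}|Y_j-\tilde Y_j|=o(n_k/\log n_k)\quad\text{almost surely.}$$
The same construction applies to the short blocks.

**Conclusion.** Put $\Sigma_n=\sigma_\alpha n/u_n\asymp n(\log n)^{-1/2}$. The long blocks have density one, so (7) gives $\sum_{j\le k}\operatorname{Var}\tilde Y_j\sim\Sigma_{n_k}^2$. Moreover,
$$|\tilde Y_k|\le Ln_k(\log n_k)^{-3/4}=o\big(\Sigma_{n_k}/\sqrt{\log\log\Sigma_{n_k}^2}\big).$$
Lindeberg's theorem and Kolmogorov's law of the iterated logarithm therefore apply to $\sum\tilde Y_j$, and $\log\log\Sigma_n^2\sim\log\log n$.

By (7), the variances of the short blocks up to time $n$ add up to a quantity of order $\Sigma_n^2(\log n)^{-1/8}$. Kolmogorov's law applies again, and shows that these blocks contribute $o(\Sigma_n)$ almost surely. The last, incomplete block also contributes $o(\Sigma_n)$. Both limit theorems follow. $\square$

### 5.6 Proof of Theorem 3

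Here $\mathbb ES_n\asymp n(\log n)^{-\gamma}$.

(i) Apply Proposition 1 to the blocks $J_k$ of Section 5.4, with $p=L(\log n_k)^{-\gamma}$. Then $\beta_{n_k}=o(p)$, and the bound is $2\exp(-c_{x,\theta}k^{1-\gamma})$, which is summable. So the number of failures in $J_k$ is almost surely equivalent to its expectation, and $S_{n_k}\sim\mathbb ES_{n_k}$. Since $\limsup\mathbb ES_{n_{k+1}}/\mathbb ES_{n_k}\le1+L(\theta-1)$, we conclude by letting $\theta\downarrow1$.

(ii) Fix $b,b'\ge1$. Define $s_1=b$, $v_k^2=w(s_k)+b'$, $s_{k+1}=s_k+v_k^{-2}$ and $\eta_k=b/s_k$. Then $s_k\asymp\sqrt k$ and $N(h(s_k)/v_k)\Psi(v_k)\asymp k^{-\gamma/2}$. As $\gamma\le2$, Proposition 2 applies.

For large $k$ and $\log m\in[s_k,s_k+\eta_k]$, (4) gives $v_k^2-u_m^2\ge b'-L$, while $\eta_kv_k+\sqrt{\eta_k}\le Lb/v_k$. Here $L$ does not depend on $b$ or $b'$. If $b'$ is large enough in terms of $b$, all these bands therefore fail on $E_k$.

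On that event, $S_n\ge bn/(2\log n)$ for $n=\lfloor e^{s_k+\eta_k}\rfloor$. As $\gamma\ge1$, we have $\mathbb ES_n\le Ln/\log n$. So the constant $\limsup S_n/\mathbb ES_n$ is at least $cb$, and $b$ is arbitrary.

(iii) Let $v_k^2=w(k)-L_1$. By (4), for $L_1$ and $k$ large enough, $v_k+n^{-\epsilon_0}\le u_n$ whenever $\log n\in[k,k+1]$. By Lemma 2(a),
$$\mathbb P\Big(\sup_{[k,k+1]\times C}|G|>v_k\Big)\le Lh(k)^{-d}v_k^{d+2}\Psi(v_k)\le Lk^{1-\gamma}.$$
This is summable. With Lemma 1, the Borel–Cantelli lemma gives $M_n\le u_n$ for all large $n$, almost surely. $\square$

## 6 Appendix

### 6.1 Proof of Lemma 1

Choose $b\in(a,1/d)$, $\theta\in(a/b,1)$ and an integer $k$ with $1/k<1-bd$. Put $t_j=j^k$. Cut each slab $(t_{j-1},t_j]\times\mathbb R^d$ into cells, using spatial cubes of side $t_j^{-b}$. Let $\mu(dt,dy)=dt\,f(y)\,dy$.

By the theorem of Komlós, Major and Tusnády (1975), a Poisson variable $\Pi(Q)$ of mean $\mu(Q)$ can be coupled with a standard normal variable $\zeta_Q$ so that
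$$\|\Pi(Q)-\mu(Q)-\sqrt{\mu(Q)}\,\zeta_Q\|_q\le L_q\log(2+\mu(Q))\qquad\text{for all }q\ge2.$$
Do this independently for every cell $Q$. Complete these variables into a Poisson process $\Pi$ of intensity $\mu$ and a white noise with $W(Q)=\sqrt{|Q|}\,\zeta_Q$. Let $X_1,X_2,\ldots$ be the spatial coordinates of the points of $\Pi$, in order of time. They are independent with density $f$, and independent of the times. Put $\tilde\Pi=\Pi-\mu$.

For $x\in C$, let $\phi=n^{-1/2}g_{\log n,x}$ and $F=\mathbf 1_{(0,n]}\otimes\phi$. Then $G(\log n,x)=W(F)$, and
$$Z_n(x):=\sum_{i\le n}\big(\phi(X_i)-\mathbb E\phi(X_i)\big)=\sqrt{nh_n^d/\kappa}\,\big(f_n(x)-\mathbb Ef_n(x)\big).$$
Call a quantity *small* if, for some $\epsilon>0$ and every $q\ge2$, its $L^q$ norm is $O(n^{-\epsilon})$ uniformly in $x\in C$. We use Rosenthal's inequality in the following form. The $L^q$ norm of a sum of independent centered terms, or of a compensated Poisson integral, is at most $L_q$ times the sum of its standard deviation and a bound on its terms.

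First, let $\pi_n$ be the number of points of $\Pi$ up to time $n$. The difference $\tilde\Pi(F)-Z_n(x)$ consists of $|\pi_n-n|$ centered terms and of $(\pi_n-n)\mathbb E\phi(X_1)$. Conditioning on $\pi_n$, we bound its $L^q$ norm by $L_q(n^{-1/4}+(nh_n^d)^{-1/2}+h_n^{d/2})$. So it is small.

Next, on each cell contained in $(n^\theta,n]\times\mathbb R^d$, let $\bar F$ take the value of $F$ at the center of the cell. Let $\bar F=0$ elsewhere. These cells have spatial side at most $h_nn^{-(\theta b-a)}$, and they cover the time interval $(0,n]$ up to a length $O(n^\theta+n^{1-1/k})$. Since $K$ is Lipschitz, $\|F-\bar F\|_2$ is small, and so is $\|F-\bar F\|_\infty$. Hence $\tilde\Pi(F-\bar F)$ and $W(F-\bar F)$ are small.

Lastly,
$$\tilde\Pi(\bar F)-\sqrt{f(x)}\,W(\bar F)=\sum_Q\bar F_Q\sqrt{|Q|}\;e_Q,\qquad e_Q=\frac{\tilde\Pi(Q)}{\sqrt{|Q|}}-\sqrt{f(x)}\,\zeta_Q.$$
The cells with $\bar F_Q\ne0$ satisfy $|Q|\ge cn^{\theta(1-1/k-bd)}$ and $\mu(Q)/|Q|=f(x)+O(h_n)$. Their $e_Q$ are thus uniformly small, as well as independent and centered. Since $\sum\bar F_Q^2|Q|\le L$, the Marcinkiewicz–Zygmund inequality shows that the sum is small.

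So $Z_n(x)/\sqrt{f(x)}-G(\log n,x)$ is small. Apply Markov's inequality, with $q$ large, on an $n^{-3}$-net of $C$. Between net points, $Z_n/\sqrt f$ varies by $O(1/n)$ deterministically, and $G(\log n,\cdot)$ is controlled by (2) and the inequalities of Dudley and Borell. For some $\epsilon>0$, outside an event of probability $O(n^{-3})$, we obtain
$$\sup_C\big|Z_n/\sqrt f-G(\log n,\cdot)\big|\le n^{-\epsilon},\qquad\Gamma_n\le\log n.$$
The bias of $f_n$ is $O(h_n^2)$ on $C$, and $nh_n^{d+4}$ is a negative power of $n$ by (A3). When the last display holds, we also have $\sup_C|f_n/f-1|\le L(\log n)/\sqrt{nh_n^d}$. The lemma follows. $\square$

### 6.2 Proof of Lemma 2

(a) On $D=[s,s+v^{-2}]\times\{y:|y-x|\le h(s)/v\}$, write $G=\rho\,G(s,x)+H$, with $0\le\rho\le1$ and $H$ independent of $G(s,x)$. After $D$ is rescaled to unit size, (2) bounds the increments of $vH$ uniformly in $s$ and $v$. By the inequalities of Dudley and Borell, $Y=v\sup_D|H|$ satisfies $\mathbb Ee^{2Y}\le L$. Then (3) gives
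$$\mathbb P\Big(\sup_D|G|>v\Big)\le2\,\mathbb E\Psi(v-Y/v)\le L\Psi(v).$$
The two domains in (a) are covered by $Lv^d$ and $Lv^{d+2}$ such sets respectively.

(b) We may assume $\rho<1$. Write $Z'=\rho Z+\sqrt{1-\rho^2}\,Z''$. If $Z'>v'$, then $Z>v'+v'(1-\rho)/2$ or $Z''>v'\sqrt{(1-\rho)/8}$. The first bound follows from (3) and the independence of $Z$ and $Z''$.

The derivative of the probability with respect to the correlation is the joint density at $(v,v')$. For correlations in $[0,1/(2v'^2)]$, this density is at most $Lvv'\Psi(v)\Psi(v')$. Integration gives the second bound.

(c) The first bound follows from (a). For the second, $C$ contains at least $cN_n$ points more than $2Rh_n$ apart, and the values of $G(\log n,\cdot)$ at these points are independent.

A box contains at least $cN_n$ cubes of side $h_n$ that are more than $2Rh_n$ apart. In each of them take a grid of mesh $L_1h_n/v$. By (2) and (b), for large $L_1$, the pair terms in Bonferroni's inequality add up to at most half of the single terms. The field thus exceeds $v$ in each cube with probability at least $cv^d\Psi(v)$, independently over the cubes. $\square$

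### 6.3 Proof of Lemma 4

Write $u=u_n$, $h=h_n$, $s=\log n$, $\Delta=\log(m/n)$ and $\lambda=-\log(1-\alpha)$. Let $\xi=G(s,\cdot)$ and $\xi'=G(s+\Delta,\cdot)$. The pair $(\xi,\xi')$ is stationary in space, with range of dependence $2Rh$. By (4), $u^d\Psi(u)\asymp h^d$.

**Reduction to one cube.** Place in $C$ a number $\nu\asymp(uh)^{-d}$ of translates of a cube $Q$ of side $uh$, more than $2Rh$ apart, so that the rest of $C$ is covered by $O(h^{-d}/u)$ cubes of side $h$. For fixed $y$, Lemma 2(a) shows that, with probability tending to one, neither $|\xi|$ nor $|\xi'|$ exceeds $u+y/u$ on this rest. Put
$$Y=u\Big(\sup_Q|\xi|-u\Big),\qquad Y'=u\Big(\sup_Q|\xi'|-u\Big).$$
By independence of the cubes, $\nu\,\mathbb P(Y>0)\to\lambda$.

By the inequality of Ehrhard (1983), the function $\vartheta(v)=\Phi^{-1}(\mathbb P(\sup_Q|\xi|\le v))$ is concave. For $|v-u|\le2$, Lemma 2(a) gives $\Psi(v)\le\Psi(\vartheta(v))\le Lu^{2d}\Psi(v)$, so $\vartheta(v)=v+o(1)$. By concavity, the slopes of $\vartheta$ on $[u-1,u+1]$ tend to one. Hence
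$$\nu\,\mathbb P(Y>y)\to\lambda e^{-y}\qquad\text{for every real }y,\tag{9}$$
and $\mathbb P(\Gamma_n\le u+y/u)\to\exp(-\lambda e^{-y})$.

By scaling, $\Gamma_m$ is distributed as the supremum of $|\xi|$ over $e^{a\Delta}C$. This box differs from $C$ by a set covered by $o(h^{-d})$ cubes of side $h$. So $\Gamma_m$ has the same limit law. It follows that $Y'$ satisfies (9) and that $u_m=u+o(1/u)$. By independence again,
$$\mathbb P(A_n^c\cap A_m^c)=\exp\big(-2\lambda+\nu\,\mathbb P(Y>0,Y'>0)\big)+o(1).$$
It remains to prove that
$$\nu\,\mathbb P(Y>0,Y'>0)\to2\lambda\Psi(\sqrt t/2).\tag{10}$$

**Evolution of a peak.** Call an event *negligible* if its probability is $O(\Psi(u))$, which is $o(1/\nu)$. Write
$$\xi'=e^{-\Delta/2}(\xi+\zeta)+\sqrt{1-e^{-\Delta}}\,\omega,\qquad\zeta(x)=W_s(g_{s+\Delta,x}-g_{s,x}),$$
where $\omega$ has the law of $\xi'$ and is independent of $W_s$.

Replace $Q$ by a grid of mesh $hu^{-3}$, which has $O(u^{4d})$ points. By the inequalities of Dudley and Borell, the oscillation of $\xi$ or $\xi'$ on a grid cell exceeds $u^{-3/2}$ with probability at most $Le^{-cu^3}$. Outside a negligible event, this replacement changes $Y$ and $Y'$ by $o(1)$.

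For a grid point $x$ and a sign $\varepsilon$, call $(x,\varepsilon)$ *high* if $\varepsilon\xi(x)$ or $\varepsilon\xi'(x)$ exceeds $u-1/u$. We claim that, outside a negligible event:

- **(H1)** any two high pairs have the same sign, and their points are within $hu^{-1/2}$ of each other;
- **(H2)** at every high pair, $|\xi(x)|\le u+1$, $|\zeta(x)|\le u^{-7/4}$, $|\omega(x)|\le u^{1/4}$, and $|\omega(x)-\omega(x')|\le u^{-1/4}$ for all grid points $x'$ within $hu^{-1/2}$ of $x$.

There are $O(u^{8d})$ possible violations, so it suffices to bound the probability of each by $L\Psi(u)e^{-c\sqrt u}$.

For (H1) with equal signs, use (2) and Lemma 2(b). With opposite signs, the sum of the two signed values has variance at most $2$ and exceeds $2(u-1/u)$, which gives a smaller bound.

For (H2), let $H$ be $\xi(x)$ or $\xi'(x)$. By (3), $\mathbb P(|H|>u+1)\le2e^{-u}\Psi(u)$. Let $Z$ be one of $u^2\zeta(x)$, $\omega(x)$ and $u^{1/2}(\omega(x)-\omega(x'))$. Then $\operatorname{Var}Z\le L$ and $|\operatorname{Cov}(Z,H)|\le L/u$. Indeed, $\xi(x)$ and $\xi(x)+\zeta(x)$ both have variance one, so their covariances with $\zeta(x)$ are $\mp\frac12\operatorname{Var}\zeta(x)=O(u^{-4})$, while $\omega$ enters $\xi'$ with a coefficient $O(1/u)$. Regressing $Z$ on $H$ gives
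$$\mathbb P\big(u-1/u<|H|\le u+1,\ |Z|>u^{1/4}\big)\le L\Psi(u)e^{-c\sqrt u}.$$
This proves the claim.

Put $\tau=u\sqrt{1-e^{-\Delta}}$, so that $\tau\to\sqrt t$. Under (H2), every high pair satisfies $\varepsilon\xi(x)=u+O(1)$, and hence
$$u(\varepsilon\xi'(x)-u)=u(\varepsilon\xi(x)-u)-t/2+\tau\varepsilon\omega(x)+o(1).\tag{11}$$
Let $(x_*,\varepsilon_*)$ maximize $\varepsilon\xi(x)$ on the grid. The variable $Z_*=\varepsilon_*\omega(x_*)$ is standard normal and independent of $\xi$. Put $Y''=Y-t/2+\tau Z_*$.

If $Y>-1$, then $(x_*,\varepsilon_*)$ is high, and (11) gives $Y'\ge Y''-o(1)$. If moreover $Y'>-1$, the maximizer of $\varepsilon\xi'(x)$ is also high, and (H1), (H2) and (11) give $Y'\le Y''+o(1)$. With (9), we conclude that
$$\nu\,\mathbb P(Y>0,Y'>0)\to\lambda\int_0^\infty e^{-y}\,\Phi\Big(\frac{y-t/2}{\sqrt t}\Big)dy=2\lambda\Psi(\sqrt t/2).$$
This is (10). $\square$
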